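# Square-Root Progress: The Optimal Round Complexity of AI Agent Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence guarantees for teams of AI agents give no speedup when all parts of a task interact. With $m$ agents and block error-bound constant $\mu$, they require about $m/\mu$ rounds, as many as one agent working alone. We determine the optimal number of rounds up to logarithmic factors, over all protocols with polynomially many parallel verifications per round. If each agent has $Q$ options and the error bound also holds when agents randomize independently, the answer is $\widetilde\Theta(\min\{m,\sqrt{mQ}\}/\mu)$. The upper bound allows arbitrary coupling and comes from a rule that accepts proposals fractionally. The lower bound holds even when no agent can change the loss by more than a polylogarithmic multiple of its $1/m$ share. If the error bound is assumed only at individual solutions, the answer is $\widetilde\Theta(m/\mu)$, even for binary blocks. We also determine the number of rounds needed to reach small average regret in potential games.

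## 1 Introduction

The reason to divide a task among many agents is to finish sooner. This is easy when the parts are independent. When every part can interfere with every other, it is unclear whether a large team has any advantage.

Ilin and Richtárik (2026) model collaboration as block optimization. Agents propose changes to their own blocks, a verifier measures the gains, and a coordinator merges compatible proposals. Their block error bound says that the available gains sum to at least $\mu$ times the gap to the optimum. With exact agents, it yields gap $\varepsilon$ in $O((\kappa/\mu)\log(1/\varepsilon))$ rounds, where $\kappa$ is the number of colors of the dependency graph. On a densely coupled task $\kappa=m$, and a lone agent that optimizes one random block per round has the same guarantee.

They leave open whether corrected local work admits an acceleration like that of ProxSkip (Mishchenko et al., 2022). Li et al. (2026) identify an obstacle: on a complete dependency graph, no rule that selects a subset of the proposals can guarantee more than a $1/m$ share of their gain.

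We avoid this obstacle by letting the team keep a *pool*, which is one probability distribution per block. Merging a proposal slightly raises its probability. With suitable increments, the team keeps on average an $\Omega(1/\sqrt{mQ})$ share of the gain per round, whatever the proposals are. We then show that no protocol does substantially better.

**Contributions.**

1. We give a protocol that converges linearly on arbitrarily coupled tasks, with $\kappa$ replaced by
$$\kappa_Q:=\min\{m,\sqrt{mQ}\},$$
provided the error bound holds for pools (Theorem 4). For large blocks, $Q$ can be the inverse prior probability of a useful proposal.
2. We prove a matching lower bound for all randomized protocols (Theorem 6(i)). Square-root acceleration is thus possible in the number of agents and impossible in $\mu$.
3. We prove that the original error bound, imposed only at individual solutions, permits no polynomial improvement on $m/\mu$ (Theorem 6(ii)).
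4. We deduce that average regret $\varepsilon\le1/\mathrm{polylog}(m)$ in potential games takes $\widetilde\Theta(\kappa_Q/\varepsilon)$ rounds for mixed profiles and $\widetilde\Theta(m/\varepsilon)$ rounds for pure ones (Corollary 10).

### 1.1 Notation

Logarithms are natural, and $\widetilde\Theta$ hides powers of $\log m$. We write $y_+=\max\{y,0\}$, and $[y]_\rho$ for $y$ clipped to $[-\rho,\rho]$.

## 2 Related work

**Block optimization and verified merging.** The task model and the block error bound are those of Ilin and Richtárik (2026). Li et al. (2026) replace $\kappa$ by the fractional chromatic number, which is still $m$ on a complete graph. Parallel coordinate descent obtains speedups from sparsity or spectral bounds on the coupling (Bradley et al., 2011; Richtárik and Takáč, 2016). We assume neither.

**Learning in potential games.** A shared loss defines a potential game (Monderer and Shapley, 1996), and a pool is a mixed profile. The closest algorithmic work is Cen et al. (2022), who show that simultaneous natural-gradient steps of size $1/\sqrt m$ are safe. We use the same geometry of product distributions. For a potential of range $m$, their bound on the *maximum* regret needs $\widetilde O(m^{3/2}/\varepsilon^4)$ iterations, while sequential best response needs $O(m/\varepsilon)$ rounds. Alatur et al. (2024) obtain a related $\sqrt m$ dependence in Markov games, with a further factor that grows when best responses have small probability. Our criterion is the weaker *average* regret, which is what the error bound uses.

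Frank–Wolfe updates (Dong et al., 2024) and logarithmic barriers (Zhang et al., 2022) have both been used in these games. Our barrier appears only in the analysis, in the spirit of potential reduction (Karmarkar, 1984).

**Parallel oracle complexity.** Reweighting one batch of samples to simulate many nearby queries is an idea from parallel convex optimization (Bubeck et al., 2019; Carmon et al., 2023). Lower bounds that reveal one secret per round go back to Nemirovski (1994). Our link function is a piecewise linear version of that of Carmon et al. (2020), whose chain Zhou et al. (2025) adapt to parallel queries. The Lipschitz bounds for those chains grow polynomially with their length. We place the chain in a search tree, which keeps every agent's influence small and supports a global error bound.

Related lower bounds concern Polyak–Łojasiewicz functions (Yue et al., 2023), local search in rounds (Brânzei and Li, 2022), and high-accuracy equilibria of potential games (Babichenko and Rubinstein, 2020).

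## 3 Model and protocol

We first define the task and the error bounds, and then the merge rule and the protocol that uses it.

### 3.1 Tasks, rounds and pools

Agent $b$ owns a block $x_b$ in a finite set $\mathcal X_b$. The team minimizes an arbitrary loss $F:\mathcal X_1\times\dots\times\mathcal X_m\to[0,1]$. Define the gap and the conditional change by
$$\Delta(x):=F(x)-\min F,\qquad f_b(u;x):=F(x_{-b},u)-F(x).$$
The *influence* of the task is $\max_{b,u,x}|f_b(u;x)|$.

A *query* at a base $x$ returns $F(x)$ and the functions $f_b(\cdot\,;x)$. These are the exactly corrected objectives of Ilin and Richtárik (2026). If blocks have at most $Q$ options, a query amounts to at most $mQ$ evaluations of $F$. A *round* is a batch of queries chosen using the answers of earlier rounds.

A *pool* is a product distribution $p=p_1\times\dots\times p_m$. We write $F(p)$, $\Delta(p)$ and $f_b(u;p)$ for expectations over a base drawn from $p$. A single solution is a pool of point masses.

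### 3.2 Two error bounds

Each agent has a known prior $\nu_b$ of full support, such as the sampling distribution of its language model. Fix $Q\ge1$. The *available decrease* of agent $b$ is
$$D_b(p):=\max\bigl\{g\ge0:\ \nu_b\{u:f_b(u;p)\le-g\}\ge1/Q\bigr\},\tag{1}$$
or zero if there is no such $g$. Let $D(p):=\sum_bD_b(p)$.

In the *standard case*, $|\mathcal X_b|\le Q$ and the priors are uniform. Then $D_b(p)=-\min_uf_b(u;p)$ is the best block decrease. In general, (1) counts only gains that a draw from the prior achieves with probability at least $1/Q$.

Let $\mu\in(0,1]$.

**Assumption 1 (Point error bound).** $D(x)\ge\mu\Delta(x)$ for every solution $x$.

**Assumption 2 (Pool error bound).** $D(p)\ge\mu\Delta(p)$ for every pool $p$.

In the standard case, Assumption 1 is the block error bound of Ilin and Richtárik on the whole domain. Assumption 2 also excludes randomized traps. It holds, for example, if some optimum $x^*$ satisfies $-\sum_bf_b(x_b^*;x)\ge\mu\Delta(x)$ for all $x$, because this inequality survives averaging. Their synthetic task has this property.

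### 3.3 The square-root merge

A *proposal* is a set $U_b\subseteq\mathcal X_b$ with $\nu_b(U_b)\ge1/Q$, together with a gain $g_b\ge0$. In the standard case it may be a single candidate. Given a pool of full support and proposals with $G:=\sum_bg_b>0$, put
$$s_b:=g_b/G,\qquad \pi_b:=p_b(U_b).$$
The merge produces
$$p_b^+=(1-\eta_b)\,p_b+\eta_b\,p_b(\cdot\mid U_b).\tag{2}$$
For a step scale $h\in(0,1/2]$, the weights are chosen in one of two ways.

- **Heavy step.** If some $s_b\ge1/\kappa_Q$, one such agent gets $\eta_b=1/2$ and all others get zero.
- **Light step.** Otherwise, agents with $s_b<1/(2m)$ get zero, and all others get
$$\eta_b=h\min\{\pi_b,\sqrt{\pi_bs_b}\}.\tag{3}$$

The *length* of a step is $1$ if it is heavy and $h$ if it is light. Its *kept share* is $S:=\sum_b\eta_bs_b$. In both cases,
$$\sum_b\eta_b\le2mS.\tag{4}$$

### 3.4 Sampling, correction and merging

**Algorithm 1 (Pooled search).** The parameters are a tolerance $\tau$, a number of rounds $K$, a horizon $H$, a step scale $h$ and a batch size $M$. Start from $p=\nu_1\times\dots\times\nu_m$ and repeat the following $K$ times.

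1. Set $q=p$. Draw $H$ independent batches of $M$ bases from $q$, and query them all in one round.
2. For $i=1,\dots,H$:
   - **Correct.** Let $\widehat f_b(u)$ be the median-of-means estimate from the values $\frac{p(X)}{q(X)}f_b(u;X)$, for $X$ in batch $i$.
   - **Search.** Compute $g_b$ by (1) with $\widehat f_b$ in place of $f_b$. Set $U_b=\{u:\widehat f_b(u)\le-g_b\}$ if $g_b>0$, and $U_b=\mathcal X_b$ otherwise.
   - **Test.** If $G\le\tau/2$, stop and return $p$.
   - **Merge.** Apply (2). If the step is heavy, end the round.

If the test never succeeds, return the last pool.

The inner steps make no queries. Any agent holding the answers of the round can carry them out privately, in time polynomial in $H$, $M$ and $\sum_b|\mathcal X_b|$.

## 4 Convergence under arbitrary coupling

The analysis shows that the kept share is large on average, that it becomes a real decrease, and that one round of samples serves the whole horizon.

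**Lemma 1 (Average kept share).** Starting from the priors, every sequence of merges with arbitrary proposals satisfies
$$\sum_tS_t\ \ge\ \frac1{18\kappa_Q}\sum_t\mathrm{length}_t.$$

*Proof idea.* A step keeps little gain only if the proposals have small probability. Such a step moves the pool toward the priors, and the distance to the priors cannot become negative.

*Proof.* Let $B(p):=\sum_b\mathrm{KL}(\nu_b\,\|\,p_b)$, which is nonnegative and initially zero. Update (2) multiplies probabilities outside $U_b$ by $1-\eta_b$, and those inside by at least $(1-\eta_b)(1+\eta_b/\pi_b)$. Since $\eta_b\le1/2$ and $\nu_b(U_b)\ge1/Q$, the $b$th term of $B$ increases by at most
$$2\eta_b-\tfrac1Q\log(1+\eta_b/\pi_b).\tag{5}$$
We show that
$$B(p^+)-B(p)\le m\Bigl(\frac92S-\frac{\mathrm{length}}{4\kappa_Q}\Bigr).\tag{6}$$
In a heavy step, the increase is at most $4mS$ by (4), and $S\ge1/(2\kappa_Q)$. This gives (6).

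Some $s_b$ is at least $1/m$, so a light step can occur only if $\kappa_Q=\sqrt{mQ}$. Every agent with $\eta_b>0$ then satisfies
$$m\eta_bs_b+\frac{\eta_b}{Q\pi_b}\ \ge\ \frac{hms_b}{\kappa_Q}.\tag{7}$$
Indeed, if $\eta_b=h\pi_b$, the second term equals $h/Q\ge hs_b\kappa_Q/Q=hms_b/\kappa_Q$. If $\eta_b=h\sqrt{\pi_bs_b}$, the arithmetic–geometric mean inequality bounds the left side below by $2hs_b\sqrt{m/Q}$.

Now use $\log(1+y)\ge y/2$ on $[0,1]$, the bound $s_b\ge1/(2m)$, and (7). Expression (5) is at most
$$4m\eta_bs_b-\frac{\eta_b}{2Q\pi_b}\le\frac92m\eta_bs_b-\frac{hms_b}{2\kappa_Q}.$$
The shares $s_b$ of these agents sum to at least $1/2$, which gives (6). Summing (6) over the steps proves the lemma. ∎

Write $f_b(U_b;\cdot)$ for the average of $f_b(u;\cdot)$ over $u\sim p_b(\cdot\mid U_b)$.

**Lemma 2 (Interference is of second order).** Every step satisfies
$$F(p^+)\le F(p)+\sum_b\eta_bf_b(U_b;p)+h^2.$$

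*Proof.* A heavy step changes one block, so equality holds without the last term.

For a light step, draw $X\sim p$ and put $\xi_b:=\eta_b(\mathbf 1[X_b\in U_b]/\pi_b-1)$. The density of $p^+$ with respect to $p$ is $\prod_b(1+\xi_b)$. The $\xi_b$ are independent and centered, with
$$\sum_b\mathbb E\xi_b^2\le\sum_b\eta_b^2/\pi_b\le h^2,\qquad \mathbb E[F(X)\xi_b]=\eta_bf_b(U_b;p).\tag{8}$$
Products over distinct sets of blocks are orthogonal. Hence the remainder $\prod_b(1+\xi_b)-1-\sum_b\xi_b$ has second moment at most $e^{h^2}-1-h^2\le h^4$. Cauchy–Schwarz and $|F|\le1$ finish the proof. ∎

**Lemma 3 (Verified values remain usable).** If $p$ is reached from $q$ by at most $1/h$ light steps, then $\mathbb E_q(p/q)^2\le16$.

*Proof.* A light step multiplies each block probability by at most $1+h$, so $p_b\le e\,q_b$ throughout. Therefore
$$\bigl\|p_b(\cdot\mid U_b)/q_b-1\bigr\|_{L^2(q_b)}^2\le\sum_{u\in U_b}\frac{p_b(u)^2}{\pi_b^2q_b(u)}\le\frac e{\pi_b}.$$
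Let $\chi_b:=\|p_b/q_b-1\|_{L^2(q_b)}$. By the triangle inequality, a step raises $\chi_b$ by at most $\eta_b\sqrt{e/\pi_b}\le h\sqrt{e\,s_b}$. It thus raises the Euclidean norm of $(\chi_b)_b$ by at most $h\sqrt e$. So $\sum_b\chi_b^2\le e$, and
$$\mathbb E_q(p/q)^2=\prod_b(1+\chi_b^2)\le e^e<16.\qquad∎$$

**Theorem 4 (Square-root convergence).** Let $\tau\in(0,1]$. Run Algorithm 1 with $H=\lceil2K/\tau\rceil$, $h=1/H$ and a suitable
$$M=O\Bigl(m^2\tau^{-2}\log\bigl(KH\textstyle\sum_b|\mathcal X_b|\bigr)\Bigr).$$
Each of the following holds with probability at least $0.99$.

(a) For any task, $K=\lceil144\kappa_Q/\tau\rceil$ rounds give $D(p)\le\tau$.

(b) Under Assumption 2, for $\varepsilon\in(0,1)$ and $\tau=\mu\varepsilon$,
$$\boxed{K=\Bigl\lceil\frac{72\,\kappa_Q}{\mu}\log\frac2\varepsilon\Bigr\rceil}$$
rounds give $\Delta(p)\le\varepsilon$.

*Proof.* Put $\delta:=\tau/(8m)$. Given the preceding steps, the batch used in a step is a fresh sample from $q$. Its reweighted values have mean $f_b(u;p)$ and, by Lemma 3, second moment at most $16$. The median of $O(\log(1/\beta))$ means, each of $O(\delta^{-2})$ values, is then within $\delta$ of the truth except with probability $\beta$. A union bound makes all estimates $\delta$-accurate with probability at least $0.99$. We work on this event.

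By (1), $|g_b-D_b(p)|\le\delta$. If the test succeeds, then $D(p)\le\tau/2+\tau/8\le\tau$.

Otherwise $G>\tau/2$, and $D(p)\le G+\tau/8\le5G/4$. Every agent with $\eta_b>0$ has $f_b(U_b;p)\le-g_b+\delta$. By (4),
$$\sum_b\eta_bf_b(U_b;p)\le-GS+\frac{\tau S}4\le-\frac{GS}2\le-\frac S4\max\{\tau,D(p)\}.\tag{9}$$

The steps of a completed round have total length at least one. If all $K$ rounds are completed, Lemma 1 gives $\sum_tS_t\ge K/(18\kappa_Q)$. The errors in Lemma 2 sum to at most $KHh^2\le\tau/2$.

For (a), completing all rounds would lower $F$ by at least $\tau K/(72\kappa_Q)-\tau/2>1$. This is impossible, so the test succeeds.

For (b), a successful test gives $\Delta(p)\le\tau/\mu=\varepsilon$. Otherwise every step satisfies $\Delta(p^+)\le(1-\mu S/4)\Delta(p)+h^2$, and the final gap is at most
$$\exp\bigl(-\mu K/(72\kappa_Q)\bigr)+\tau/2\le\varepsilon.\qquad∎$$

One more round turns the pool into a solution. By Markov's inequality, the best of five draws has gap at most $2\varepsilon$ with probability at least $31/32$.

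**One proposal per round.** The long horizon gives the sharp dependence on $\mu$ and $\tau$. When influences are small, the square root already appears with one merge per round and no reweighting.

**Proposition 5 (Convergence without a private horizon).** Suppose the influence is at most $\omega$, and let $0<\tau\le\min\{1,m\omega\}$. With $H=1$, $h=\tau/(32m\omega)$ and $M$ as above, Algorithm 1 reaches $D(p)\le\tau$ in $O(\kappa_Qm\omega/\tau^2)$ rounds with probability at least $0.99$.

*Proof.* In a light step, update the blocks one at a time. Then
$$F(p^+)-F(p)=\sum_b\eta_bf_b(U_b;p^{(b)}),$$
where $p^{(b)}$ has only the blocks before $b$ updated. By (8), the density of $p^{(b)}$ with respect to $p$ has variance at most $e^{h^2}-1\le4h^2$. Hence $|f_b(U_b;p^{(b)})-f_b(U_b;p)|\le2\omega h$.

By (4), the total error is at most $4m\omega hS=\tau S/8$. A heavy step has no such error. So by (9), every step lowers $F$ by at least $\tau S/8$. Lemma 1 then allows at most $144\kappa_Q/(\tau h)$ steps. ∎

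## 5 No protocol is faster

The lower bound places no restriction on computation, memory or communication between rounds.

**Theorem 6 (Optimality).** Fix $c\ge1$ and let $m$ be sufficiently large. Let $Q\ge2$ be an integer and $m^{-c}\le\mu\le1/32$. Consider a randomized protocol with $K$ rounds and at most $m^c$ queries per round.

In each of the following cases, there is a task in the standard case, of influence at most $(\log^{11}m)/m$, on which the output has gap at least $\log^{-7}m$ with probability at least $0.99$.

(i) $K\le\kappa_Q/(\mu\log^{15}m)$. The task satisfies Assumption 2.

(ii) $K\le m/(\mu\log^{15}m)$. The task has binary blocks and satisfies Assumption 1.

*Proof idea.* The loss hides a sequence of statistics, called *locks*. Each becomes visible only after its predecessor has moved away from zero, which forces one round per lock. A lock must be wider than the random fluctuations of a pool. With $Q$ options these can be as small as $\sqrt{m/Q}$ agents, which leaves room for about $\sqrt{mQ}/\mu$ locks. Single solutions do not fluctuate, which leaves room for about $m/\mu$.

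Adding all the locks together would give each agent a large influence. The loss instead runs a soft binary search for the current position in the sequence, and scores only the locks on the search path.

### 5.1 The hard task

Blocks may have fewer than $Q$ options, so assume $Q\le m$. In case (ii), take $Q=2$.

**Parameters.** Put $\ell:=\lceil\log^2m\rceil$, $n:=\lfloor m/(4\ell^3)\rfloor$ and $N:=\lfloor\sqrt Q\rfloor-1$. Let $W_0:=\ell^2\sqrt m$ in case (i) and $W_0:=\ell^2$ in case (ii). Let $L$ be the largest integer for which
$$V:=64\ell^22^LW_0\le\frac n{16\mu}.$$
Then $1\le L<\ell$ and $V>n/(32\mu)\ge n$. Set
$$W:=\frac n{64\ell^2},\qquad W_i:=\max\{W_0,\,2^{i-L}W\}\quad(1\le i\le L).$$
Since $2^{-L}W\le W_0\le W$, we have $W_{i-1}\le W_i\le2W_{i-1}$ and $W_L=W$.

**Registers.** The agents are divided as follows.

- For each $0\le i\le r\le L$, *register* $(r,i)$ consists of $\ell$ groups of $n$ agents with options $\pm1$.
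- The *final register* consists of $n$ agents with options $\pm1$.
- The remaining $m'\ge m/2$ agents have $Q$ options and form the *fine register*.

**Locks.** For $t=1,\dots,2^L$, let $r(t)$ be the largest $r$ such that $2^r$ divides $t$. *Stage* $t$ consists of $N$ fine locks of widths $W_0/N,\,W_0/(N-1),\dots,W_0$, followed by $r(t)+1$ coarse locks of widths $W_0,\dots,W_{r(t)}$. The last lock of a stage is its *gate*.

Number all locks in this order by $j=1,\dots,T$, and let $w_j$ be their widths. Then $w_{j+1}\le2w_j$. Each lock has an independent uniform secret $v$ and a value $z_j(x)$.

- A fine lock has a secret option $v_b$ for each agent of the fine register. If $y$ counts the agents with $x_b=v_b$, then
$$z_j:=\min\{9,\ (y-m'/Q)/w_j\}.$$
- Coarse lock $i\in\{0,\dots,r(t)\}$ of stage $t$ reads register $(r(t),i)$ and has a secret $v\in\{\pm1\}^\ell$. Let $y_k$ be the sum of group $k$, and let $\rho:=8W_i/\ell$ be the *radius* of the register. Then
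$$z_j:=\frac1{W_i}\sum_{k=1}^\ell v_k[y_k]_\rho\in[-8,8].$$

Put $z_0:=8$. Changing one block moves $z_j$ by at most $2/w_j\le1/4$. Every radius satisfies $8\ell\le\rho\le n/(8\ell^3)$.

**Links.** Let $a(z):=\min\{1,(z-1)_+\}$ and
$$\lambda(z',z):=16+a(z')\,([z]_8+8)+a(-z')\,([z]_8-8).$$
This function has the following properties.

- It takes values in $[0,32]$ and is nondecreasing in both arguments.
- It is $16$-Lipschitz in $z'$ and $1$-Lipschitz in $z$, and it is constant in either argument on $[8,\infty)$.
- If $|z'|\le1$, it equals $16$.
- If $|z'|\ge2$, it has slope one in $z$ on $[-8,8]$.

The *link* of lock $j$ is $\Lambda_j:=w_j\lambda(z_{j-1},z_j)$.

**The search tree.** Stage $t$ is a node of height $r(t)$. If $r(t)\ge1$, its left and right children are the nodes $t-2^{r(t)-1}$ and $t+2^{r(t)-1}$. The root $2^L$ is an exception and has no right child. If $r(t)=0$, its children are *leaves* numbered $t$ and $t+1$. The path to leaf $t$ contains one node of each height. It turns left at node $t$ and, if $t>1$, right at node $t-1$.

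The *payoff* of leaf $t$ is the sum of the links of the first $N+1$ locks of stage $t$. For a node $t$ of height $r$ with gate value $z$, the *own term* $O_t$ is the sum of the other $r$ links of stage $t$ and the *bonus* $W_r(z-1)_+$. The payoff of the node is
$$P_t:=O_t+(1-\gamma)P_{\rm left}+\gamma\,(V_{r-1}+P_{\rm right}),\qquad\gamma:=a(z-2).\tag{10}$$
Here $P_{\rm right}=0$ at the root, $V_{-1}:=32\ell W_0$, and $V_r:=2V_{r-1}+32\ell W_r$.

The first $N+1$ widths of a stage sum to at most $\ell W_0$, so leaf payoffs lie in $[0,V_{-1}]$. Also $0\le O_t\le32\ell W_r$. By induction, payoffs at height $r$ lie in $[0,V_r]$. They are nondecreasing in every lock value, because $P_{\rm left}\le V_{r-1}+P_{\rm right}$. Since $W_i\le2^iW_0$,
$$V_r\le32\ell(r+3)2^rW_0\le2^{r-L}V,\qquad\text{so}\qquad V_r/W_r\le V/W.\tag{11}$$
Let $P\in[0,V]$ be the payoff of the root.

**The loss.** The *overflow* $Y(x)\le m$ is the sum of $(|y_k|-\rho)_+$ over all groups of all registers $(r,i)$. Let $d(x)$ be the Hamming distance of the final register from one more independent uniform secret. Define
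$$F:=\theta A,\qquad\theta:=\min\{d/n,\,2/5\},\qquad A:=3V-P+Y-a(z_T)(n-d).\tag{12}$$
Then $V\le A\le3V+Y$ and $\min F=0$. The task of Theorem 6 is $F/(3V+m)$. The error bounds do not depend on scale, so we work with $F$.

### 5.2 The task satisfies the assumptions

**Lemma 7 (Small influence).** With probability $1-o(1)$ over the secrets, $F/(3V+m)$ has influence $O(\ell^5/m)$.

*Proof.* A given option of a given agent matches $\ell$ or more fine locks of a given stage with probability at most $1/\ell!$. There are polynomially many such triples, so with probability $1-o(1)$ this never happens.

A change of $2/w_j$ in $z_j$ changes $\Lambda_j$, $\Lambda_{j+1}$ and a bonus by $O(1)$. Changing one block therefore changes each leaf payoff by $O(\ell)$.

A block of register $(r,i)$ affects own terms and gates only at height $r$. At such a node it adds $O(1+V_r/W_r)$ to the largest change of a child. At every other node, (10) is a fixed convex combination of the children plus a constant. A block of the fine register affects no own term or gate. By (11), $P$ changes by $O(\ell+V/W)=O(\ell^2V/n)$.

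The other terms of $A$ change by $O(n/W)=O(\ell^2)$, and $\theta$ changes by at most $1/n$. After division by $3V+m$, the influence is $O(\ell^2/n)=O(\ell^5/m)$. ∎

**Lemma 8 (No traps).** For every choice of secrets, $F$ satisfies Assumption 2 in case (i) and Assumption 1 in case (ii).

*Proof.* Fix a pool $p$, which in case (ii) is a single solution. A *deviation* is a family of maps $\varphi_b:\mathcal X_b\to\mathcal X_b$. Its total gain at $x$ is
$$\Gamma(x):=\sum_b\bigl[F(x)-F(x_{-b},\varphi_b(x_b))\bigr].$$
The blocks are independent, so $D(p)\ge\mathbb E_p\Gamma$. Write $\bar y$ and $\bar d$ for expectations under $p$, and $\bar z_j$ for the formula of lock $j$ evaluated at the expected counts.

**Near the optimum.** Suppose $\bar d\le0.35n$. Let each wrong bit of the final register flip. Such a flip raises neither $\theta$ nor $A$, so $\Gamma\ge0$. If $d\le0.4n$, each flip gains at least $A/n$, so $\Gamma\ge F$. Thus
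$$D(p)\ge\Delta(p)-(3V+m)\Pr(d>0.4n).$$
By Hoeffding's inequality,
$$\Pr(d>0.4n)\le\sum_b\Pr(\text{bit }b\text{ is wrong})\Pr(\text{over }0.4n-1\text{ other bits are wrong})\le\bar d\,e^{-\Omega(n)}.$$
Also $\Delta(p)\ge0.4V\bar d/n\ge0.4\bar d$. Hence $D(p)\ge\Delta(p)/2$, as required.

**Typical solutions.** From now on $\bar d>0.35n$. Call $x$ *typical* if $d\ge n/3$, every group has $|y_k-\bar y_k|\le\rho/32$, and every lock has $|z_j-\bar z_j|\le1/4$. In case (ii) the solution $p$ is typical. In case (i) a draw is atypical with superpolynomially small probability, for the following reasons.

- Hoeffding's inequality handles $d$. It also handles the groups, since $\rho/32\ge\ell\sqrt m/4$. The group condition implies the condition for coarse locks.
- A fine lock has $w_j\ge\ell^2\sqrt{m/Q}\ge\ell^2$. If $\bar y\le m'/Q+9w_j$, its count has variance at most $\bar y\le10w_j^2/\ell^2$. Bernstein's inequality bounds the probability of a deviation of $w_j/4$ by $e^{-\Omega(\ell^2)}$.
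- If $\bar y$ is larger, then $\bar z_j=9$. The count stochastically dominates one with mean $m'/Q+9w_j$, so the same bound applies to the event $z_j<8.75$.

Let $J$ be the number of groups with $|\bar y_k|>2\rho$. A typical solution has $\theta\ge1/3$ and $Y\le Jn+n/4$, so $F\le1.7V\max\{J,1\}$. We will find a deviation with
$$\Gamma(x)\ge\tfrac n9\max\{J,1\}\qquad\text{for every typical }x.\tag{13}$$
This suffices, because atypical solutions change the expectations by $o(1)$, while $\mu V\le n/16$ and $1.7/16<1/9$.

**Case A: $J\ge1$.** In each of the $J$ groups, let the agents whose sign agrees with $\bar y_k$ flip. At a typical solution $y_k$ has that sign and $|y_k|\ge\rho+2$. So at least $n/2$ agents per group move. Each move leaves all locks unchanged and lowers $Y$ by two. Hence $\Gamma\ge Jn/3$.

**Case B: $J=0$ and $\bar z_T\ge5$.** At a typical solution $a(z_T)=1$. Flipping a wrong final bit lowers $A$ by one and does not raise $\theta$, so it gains at least $1/3$. Hence $\Gamma\ge d/3\ge n/9$.

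**Case C: $J=0$ and $\bar z_T<5$.** Walk down from the root. Go left if the gate has $\bar z\le2$, go right if it has $\bar z\ge5$, and stop otherwise.

At a typical solution, and after any one-block change of it, $\gamma=0$ at every left turn and $\gamma=1$ at every right turn. At all these solutions,
$$P=\text{constant}+\text{own terms of the nodes passed}+\text{payoff where the walk ends}.\tag{14}$$
Choose a *target* lock $j$ as follows.

- If the walk stops at node $t$, take its gate. Then $2<\bar z_j<5$, so the bonus has slope $w_j$ in $z_j$.
- If the walk reaches leaf $t$, take the first lock of stage $t$ with $|\bar z_j|\le3$, or the gate of stage $t$ if there is none. The walk turned left at $t$, so $\bar z_j\le3$. It turned right at $t-1$, unless $t=1$, where $z_0=8$ serves instead. Hence $|\bar z_{j-1}|>3$. The link $\Lambda_j$ occurs in (14) and has slope $w_j$ in $z_j$.

All other terms are nondecreasing. So in both situations, raising $z_j$ alone from a typical value by $\sigma\le1/4$ raises $P$ by at least $w_j\sigma$.

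*Suppose the target is coarse.* Expression (14) involves only stages on the walk or below its endpoint. Among these, only $t$ has height $r(t)$. Thus $j$ is the only lock in (14) that reads its register.

Since $\bar z_j\le5$, some group has $v_k\bar y_k\le5\rho/8$. Let its agents move to $v_k$. At a typical solution $v_ky_k\le\rho-2$, so at least $n/3$ agents move, and each raises $v_ky_k$ by two. For $y\le\rho$ we have
$$[y]_\rho-(|y|-\rho)_+=y.$$
Each move therefore raises $P-Y$ by at least two. It does not lower $z_T$, because no other lock reads register $(L,L)$. Hence $\Gamma\ge2n/9$.

*Suppose the target is fine.* The only fine locks in (14) belong to stage $t$. Call one *saturated* if its value $\bar z$ is at least $8.5$. Let every agent of the fine register move to its secret option for lock $j$, unless its current option matches an unsaturated fine lock of stage $t$. Note that $j$ itself is unsaturated.

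At a typical solution, such a move raises $z_j$ by $1/w_j$ and lowers no unsaturated lock of the stage. Saturated locks remain at least $8$, where the links are constant in them. So $P$ rises by at least one.

Each unsaturated lock $j'$ is matched by at most $m'/Q+9w_{j'}$ agents. Since $N/Q\le1/4$, at most $m'/4+9\ell W_0=m'/4+o(m)$ agents stay. At least $n$ agents move, and $\Gamma\ge n/3$. This proves (13) in every case. ∎

### 5.3 One lock per round

**Lemma 9 (Secrets are revealed in order).** With probability $1-o(1)$ over the secrets and its own randomness, a protocol with $K<T$ rounds outputs a solution with $d\ge0.4n$.

*Proof.* For $k\le T$, call $x$ *$k$-blind* if $d(x)\ge0.4n$ and $|z_j(x)|\le1$ for all $j\ge k$. Define $F^{(k)}$ by (12), with $d$ replaced by $0.4n$ and $z_j$ replaced by zero for all $j>k$. It depends only on the first $k$ secrets.

At a $k$-blind solution, $\Lambda_j=16w_j$ for $j>k$. The bonuses and the weights $\gamma$ of these locks vanish, $a(z_T)=0$, and $\theta=2/5$. Hence $F=F^{(k)}$ there.

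For a fixed solution, a coarse lock has $|z_j|>1$ with probability at most $2e^{-\ell/128}$, by Hoeffding's inequality. The count of a fine lock is binomial with mean $m'/Q$, so Bernstein's inequality bounds the same probability by $e^{-\Omega(\ell^2)}$. Finally, $d<0.4n$ has probability $e^{-\Omega(n)}$.

Simulate the protocol, answering round $k$ with $F^{(k)}$. The at most $m^{c+2}$ solutions evaluated in round $k$ are then independent of secrets $k,\dots,T$ and of the final secret. The output is independent of the final secret. Since $T$ is polynomial in $m$, a union bound shows that with probability $1-o(1)$ every solution evaluated in each round $k$ is $k$-blind and the output has $d\ge0.4n$. On this event, induction on $k$ shows that the simulation equals the real run. ∎

*Proof of Theorem 6.* The number of locks satisfies
$$T\ge2^L(N+1)\ge\frac{n(N+1)}{2048\,\mu\,\ell^2W_0}.$$
This is $\Omega(\sqrt{mQ}/(\mu\ell^7))$ in case (i) and $\Omega(m/(\mu\ell^7))$ in case (ii), so $K<T$. A solution with $d\ge0.4n$ has normalized gap at least
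$$\frac{0.4V}{3V+m}\ge\frac n{10m}\ge\log^{-7}m.$$
By Lemmas 7 and 9 and averaging, some choice of secrets has the stated influence and makes the protocol output such a solution with probability at least $0.99$. Lemma 8 supplies the error bound. ∎

**What this means.** For inverse-polynomial accuracy, Theorem 4(b) and Theorem 6(i) agree up to logarithmic factors in all three parameters $m$, $Q$ and $\mu$. Relative to the $m/\mu$ guarantee of a lone agent, the best worst-case speedup is $\max\{1,\sqrt{m/Q}\}$, again up to logarithmic factors. Theorem 6(ii) shows that the pool error bound cannot be replaced by the point error bound. Under the latter, accepting the single best proposal in each round is already nearly optimal.

## 6 Consequences for potential games

In an exact potential game, a unilateral change alters the player's cost by the same amount as it alters a common potential $\Phi$. The *regret* of a player at a mixed profile is the largest expected saving from such a change.

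**Corollary 10 (Rounds to small average regret).** Fix $c\ge1$. Let $2\le Q\le m^c$ and $m^{-c}\le\varepsilon\le\log^{-19}m$. Consider exact potential games with $m$ players, at most $Q$ actions each and costs in $[0,1]$. With polynomially many cost queries per round, the number of rounds needed to find, with probability $2/3$, a profile of average regret at most $\varepsilon$ is
$$\widetilde\Theta\Bigl(\frac{\min\{m,\sqrt{mQ}\}}{\varepsilon}\Bigr)\ \text{ for mixed profiles},\qquad\widetilde\Theta\Bigl(\frac m\varepsilon\Bigr)\ \text{ for pure profiles}.$$

*Proof.* The loss $F=(\Phi-\min\Phi)/m$ takes values in $[0,1]$, and $D(p)$ is the average regret. Algorithm 1 uses only conditional changes, which are cost differences divided by $m$. Theorem 4(a) gives the first upper bound. For the second, let the player of largest regret respond optimally in each round. Until the target is met, this lowers $\Phi$ by more than $\varepsilon$.

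For the lower bounds, take the tasks of Theorem 6 with $\mu=2\varepsilon\log^{18}m$, and put $\omega=(\log^{11}m)/m$. Give player $b$ the cost $D_b(x)/\omega\in[0,1]$. This game has potential $F/\omega$, and one query to the task determines all costs at a profile.

If a profile $p$ has average regret at most $\varepsilon$, the error bound gives
$$\Delta(p)\le\varepsilon m\omega/\mu=\tfrac12\log^{-7}m.$$
A draw from $p$ then has gap below $\log^{-7}m$ with probability at least $1/2$. Theorem 6(i) gives the bound for mixed profiles, and Theorem 6(ii) gives it for pure ones. ∎

The upper bounds hold for all $\varepsilon\le1$. By Proposition 5, even one simultaneous update per round reaches average regret $\varepsilon$ in $O(\sqrt{mQ}/\varepsilon^2)$ rounds.

## 7 Conclusions and limitations

Dense coupling still allows a team a polynomial advantage. When independent randomization creates no traps, fractional merging lowers the effective number of colors from $m$ to $\min\{m,\sqrt{mQ}\}$, and this is optimal up to logarithmic factors. In the round model studied here, this answers the question of ProxSkip-type acceleration: a square root can be gained in the team size, but not in the error-bound constant.

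**Limitations.** We count rounds, and Algorithm 1 spends a large polynomial number of verifications in each. Its agents search their estimated objectives exactly, and for very large blocks the query model assumes access to whole conditional objectives. The lower bound loses large logarithmic factors. It does not show that the factor $\log(1/\varepsilon)$ is necessary, and for games it does not cover constant average regret. We do not know whether $m$ can be replaced by the maximum degree of a sparse dependency graph. The protocol has not been tested with language-model agents.
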